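\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand*{\trans}{^{\top}}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\fnorm}[1]{\lVert#1\rVert_{\mathrm f}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}

\title{Tight bounds on the number of inexact products in Ozaki-type matrix multiplication and application to block LU factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each split in the Ozaki scheme holds about \(\frac12\log_2(1/(ku))\) bits, where \(k\) is the inner dimension and \(u\) is the precision of the accumulator.
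We show that this dependence on \(k\) is forced for a broad class of algorithms.
Consider schemes that split the two factors separately, by arbitrary nonlinear maps, and recover each entry of the result from \(q\) inner products of length \(k\) that are known only to have normwise error at most \(u\).
For \(k\geq2^{11}\), \(u\leq1/4\), and \(\varepsilon\leq\min\{u,k^{-2}\}\), we prove that the least \(q\) giving normwise accuracy \(\varepsilon\) is
\(\Theta\bigl(\log(1/\varepsilon)/\log(1+1/(ku))\bigr)\).
The lower bound also holds for adaptive and randomized schemes.
For deterministic schemes with \(ku\geq1\) there is a threshold.
Fewer than \(cku/\log^2k\) such products cannot reduce the worst-case error below \(cu/\log k\), for an absolute constant \(c>0\), whereas \(O(ku\log k)\) products reduce it to \(k^{-2}\).
We also give lower bounds for products that are error-free on all inputs, for nonadaptive schemes with componentwise accurate products of bounded exponent range, and for block LU factorizations whose trailing updates are schemes of the above kind.
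\end{abstract}

\section{Introduction}
\label{sec:introduction}

Accelerators multiply matrices far more quickly in low precision than in double precision.
The Ozaki scheme~\cite{Ozaki2012} makes this speed available to accurate computations by replacing one product with several products of split matrices.
It has been adapted to floating point Tensor Cores~\cite{Ozaki2020} and to integer units~\cite{OOY2024}.
A variant based on the Chinese remainder theorem, Ozaki-II, needs a number of products that is linear in the precision as long as enough moduli are available~\cite{OUI2025}.

Carson and Ma~\cite{CM2026} ask how many split products a given accuracy requires, both for a single product and within block LU factorization.
They give sufficient conditions for the scheme of~\cite{Ozaki2020}, and related conditions for fixed-point schemes appear in~\cite{ADFM2025,BCG2026}.
The conditions in~\cite{CM2026} are governed by the number of bits in a split,
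\begin{equation} \label{eq:beta}
    \beta=\left\lfloor\tfrac12\log_2\frac{1}{ku_{\rm m}}\right\rfloor,
\end{equation}
where \(k\) is the inner dimension and \(u_{\rm m}\) is the unit roundoff of the accumulator.
Thus \(\log_2k\) bits of the accumulator are given up, and the scheme stops working when \(k\) approaches \(1/u_{\rm m}\).
Longer inner products are cut into pieces, and the number of partial results to be combined in working precision then grows linearly with \(k\).

Counting does not explain this loss.
A product of accuracy \(u\) returns about \(\log_2(1/u)\) bits per entry whatever its length, so counting gives only the bound \(\log(1/\varepsilon)/\log(1/u)\) on the number of products needed for accuracy \(\varepsilon\).
This leaves room for a splitting whose cost does not depend on \(k\).
The closest earlier lower bounds are those of Mazumder, Calotoiu, and Hoefler~\cite{MCH2026}.
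They concern operands encoded entry by entry and are determined by the input alphabet, while the accumulation limit enters their optimization as a constraint on the schemes considered.
Lower bounds for storing or communicating vectors so that inner products can be estimated are given in~\cite{AK2017,CR2012,PS2020}.
These count bits and do not allow calls to a multiplier.

In this work we determine the number of products, up to a constant factor, for schemes that split the two factors separately and rely only on a normwise error bound \(u\) for the multiplier.
The splitting may mix all entries of a factor, and both it and the reconstruction may be nonlinear and arbitrarily expensive.
For \(k\geq2^{11}\), \(u\leq1/4\), and \(\varepsilon\leq\min\{u,k^{-2}\}\), the answer is
\begin{equation} \label{eq:law}
    q=\Theta\!\left(\frac{\ln(1/\varepsilon)}{\ln\bigl(1+1/(ku)\bigr)}\right).
\end{equation}
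For \(ku\ll1\), this is of the order of \(\log(1/\varepsilon)/\beta\) with \(u_{\rm m}=u\).
For \(ku\gg1\), it is of the order of \(ku\log(1/\varepsilon)\), the cost of cutting the inner dimension into pieces.
The lower bound follows from one inequality for any mixture of inner dimensions, accuracies, and error-free products.

We also show that, for \(ku\gg1\), a deterministic scheme cannot buy accuracy gradually.
Until it uses about \(ku/\log^2k\) products, it gains at most \(\log_2\log k+O(1)\) bits over a single product.
Up to logarithmic factors, it must therefore pay for error-free accumulation before it gains anything substantial.

Our proofs use tools from communication complexity.
We follow Razborov~\cite{Razborov2003} in averaging a function of two vectors into a nearly polynomial function of their inner product, and we measure such functions by the factorization norm of Linial and Shraibman~\cite{LS2009}.
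The order \(ku\) is suggested by quantum protocols, which estimate an inner product to accuracy \(u\) with about \(1/u\) exchanges~\cite{BHMT2002} but need \(\Omega(k)\) qubits to find it exactly~\cite{CDNT1999}.
That comparison loses logarithmic factors, and it gives neither~\eqref{eq:law} for \(ku\ll1\) nor the deterministic threshold.

Section~\ref{sec:preliminary} defines the schemes and proves two lemmas.
Section~\ref{sec:lower} contains the lower bounds, which are the main contribution.
Section~\ref{sec:upper} gives the matching scheme, and Section~\ref{sec:lu} treats block LU factorization.

We write \(\norm{\cdot}\) for the Euclidean or \(L^2\) norm, and \(B^k\) and \(S^{k-1}\) for the unit ball and unit sphere of \(\R^k\).
Absolute values of vectors are taken entrywise.
We set
\[
    \Psi(k,\lambda):=k\ln(1+\lambda/k).
\]
This function is increasing in both arguments, concave, and homogeneous of degree one, and hence superadditive.

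\section{Ozaki-type matrix multiplication}
\label{sec:preliminary}

\subsection{Schemes}
The normwise criterion of~\cite{CM2026} for a computed product \(\hat C\approx XY\) is
\(\abs{(\hat C-XY)_{ij}}\leq\varepsilon\norm{X_{i,:}}\norm{Y_{:,j}}\).
Their componentwise criterion implies it, so our lower bounds apply to both.
We follow one entry, hold the other rows and columns fixed, and take its row \(x\) and column \(y\) in \(B^k\).

A \emph{scheme} is a fixed finite sequence of steps.
Each step has an outcome, and the list \(h\) of earlier outcomes is the \emph{history}.
There are three kinds of steps.
\begin{enumerate}
\item An \emph{inexact product of type \((\ell,u)\)}, where \(0<u\leq1\), forms vectors \(a(x,h)\) and \(b(y,h)\) in \(B^\ell\).
Every number \(z\) with \(\abs{z-a\trans b}\leq u\) is an admissible outcome.
\item An \emph{error-free product of type \((\ell,N)\)} forms vectors \(a(x,h)\) and \(b(y,h)\) in \(\R^\ell\) such that \(a\trans b\) lies in a fixed set of \(N\) numbers for all \(x\), \(y\), and \(h\).
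Its outcome is \(a\trans b\).
\item A \emph{side bit} is a bit computed from \((x,h)\) or from \((y,h)\).
\end{enumerate}
The output is a function of the complete history.
All maps are Borel measurable and defined for every history, and are otherwise arbitrary.
The scheme has \emph{accuracy \(\varepsilon\)} if its output is within \(\varepsilon\) of \(x\trans y\) for all \(x,y\in B^k\) and all admissible outcomes.
In a \emph{randomized} scheme the maps also depend on a common random seed.
We then require this bound with probability at least \(2/3\), for every input and every rule for choosing admissible outcomes.

If a scheme has \(s\) side bits and error-free products of types \((\ell_i,N_i)\), we put
\begin{equation} \label{eq:Delta}
    \Delta_0:=s\ln2+\sum_i\ln N_i,\qquad
    \Delta_1:=\frac12\sum_i\ln\binom{\ell_i+N_i-1}{\ell_i}.
\end{equation}

The fast Ozaki scheme with \(d\) splits consists of \(d(d+1)/2\) error-free products with \(N\leq2/u_{\rm m}+1\), together with side bits for the scaling exponents.
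Ozaki-II also uses error-free products when its accumulators do not overflow.
The normalization in the first kind of step costs little.
If a multiplier is known only to satisfy \(\abs{z-a\trans b}\leq u\norm a\norm b\), we can scale nonzero vectors by powers of two to have norms in \((1/2,1]\) and record the exponents as side bits.
The algorithm must then tolerate every error up to \(u/4\).
Likewise, an algorithm for floating point inputs gives a scheme for real inputs if \(x\) and \(y\) are first rounded, at an extra error of the order of the working precision.

\begin{remark} \label{rem:scope}
Some techniques lie outside this model.
These include deliberate integer wrap-around, products that are exact only with high probability, and arguments that use the bit-level behavior of an inexact multiplier.
An algorithm that reconstructs one entry from several entries of each product is covered only if every entry read is counted as a step.
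\end{remark}

\subsection{Factorization norms and polynomials}
For a complex function \(F\) on \(S^{k-1}\times S^{k-1}\), let \(\fnorm F\) be the infimum of \(\sup_x\norm{f(x)}\sup_y\norm{g(y)}\) over all representations \(F(x,y)=\sum_if_i(x)g_i(y)\) with Borel maps \(f\) and \(g\) into \(\ell^2\).
Direct sums and tensor products give \(\fnorm{\sum_iF_i}\leq\sum_i\fnorm{F_i}\), also for countable sums, and \(\fnorm{FG}\leq\fnorm F\fnorm G\).
The first lemma bounds the functions that a single step can produce.

\begin{lemma} \label{lem:step}
Let \(t(x,y)=a(x)\trans b(y)\), where \(a\) and \(b\) are Borel maps into \(\R^\ell\).
\begin{enumerate}
\item[(a)] If \(a\) and \(b\) map into \(B^\ell\), then, for \(\omega\in\R\),
\[
    \fnorm{e^{\ii\omega t}}\leq\min\bigl\{e^{\abs\omega},\,e^{\Psi(\ell,6\abs\omega)/2}\bigr\}.
\]
\item[(b)] If \(t\) takes at most \(N\) values, then the indicator of each level set of \(t\) has norm at most \(\binom{\ell+N-1}{\ell}^{1/2}\).
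\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume \(\omega>0\).
Since \(\fnorm t\leq1\), the Taylor series gives the bound \(e^\omega\).
For \(\omega\leq\ell/2\) this implies the second bound, because \(v\leq\ln(1+3v)\) on \([0,1]\).

For \(\omega>\ell/2\), put \(v=\ell/(2\omega)\), \(\tau=(1-v)/(1+v)\), and \(R^2=\omega(1+\tau^2)/\tau\).
Let \(H_\alpha\) be the orthonormal Hermite polynomials for the standard Gaussian measure on \(\R^\ell\).
Mehler's formula states that, for complex \(w\) with \(\abs w<1\),
\[
    \sum_\alpha w^{\abs\alpha}H_\alpha(\xi)H_\alpha(\eta)
    =(1-w^2)^{-\ell/2}\exp\left(\frac{2w\,\xi\trans\eta-w^2(\norm\xi^2+\norm\eta^2)}{2(1-w^2)}\right).
\]
Taking \(w=\ii\tau\), \(\xi=Ra\), and \(\eta=Rb\) gives \(e^{\ii\omega a\trans b}=\sum_\alpha\ii^{\abs\alpha}f_\alpha(a)f_\alpha(b)\), where
\[
    f_\alpha(a)=(1+\tau^2)^{\ell/4}\exp\left(-\frac{\tau^2R^2\norm a^2}{2(1+\tau^2)}\right)\tau^{\abs\alpha/2}H_\alpha(Ra).
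\]
Taking \(w=\tau\) and \(\xi=\eta=Ra\) gives
\[
    \sum_\alpha f_\alpha(a)^2
    =\left(\frac{1+\tau^2}{1-\tau^2}\right)^{\ell/2}\exp\left(\omega\norm a^2\frac{1-\tau}{1+\tau}\right)
    \leq v^{-\ell/2}e^{\omega v}
    =\left(\frac{2e\omega}{\ell}\right)^{\ell/2}.
\]
This is at most \(e^{\Psi(\ell,6\omega)/2}\).

(b) As in~\cite{DGS1977}, interpolation expresses the indicator as a polynomial of degree less than \(N\) in \(t\), and hence in the entries of \(a\).
Its rank is therefore at most \(\binom{\ell+N-1}{\ell}\).
By John's ellipsoid theorem, a real function of rank \(D\) that is bounded by one has norm at most \(\sqrt D\); see~\cite{LMSS2007}.
\end{proof}

Let \(\mu_\rho\) be the rotation-invariant distribution of pairs of unit vectors with \(x\trans y=\rho\), and put \(P_F(\rho):=\E_{\mu_\rho}F\).
The next lemma is a spherical counterpart of the symmetrization in~\cite{Razborov2003}.
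It applies also to degrees much larger than \(k\).

\begin{lemma} \label{lem:poly}
Let \(k\geq3\) and \(n\geq1\).
Let \(F\) be a real function with \(\fnorm F\leq\Gamma\), or an average of a jointly measurable family of such functions.
Then there is a real polynomial \(Q\) of degree less than \(n\) such that
\[
    \abs{P_F(\rho)-Q(\rho)}\leq\Gamma\left(1+\frac{3n}{4k}\right)^{-(k-2)/2}
    \qquad\text{for }\abs\rho\leq\tfrac12.
\]
\end{lemma}

\begin{proof}
Suppose first that \(\fnorm F\leq\Gamma\).
By the Funk--Hecke formula, averaging over \(\{y:x\trans y=\rho\}\) multiplies spherical harmonics of degree \(m\) by \(G_m(\rho)\), the Gegenbauer polynomial normalized by \(G_m(1)=1\).
Expanding each \(f_i\) and \(g_i\) in spherical harmonics and using the Cauchy--Schwarz inequality, we obtain
\[
    P_F=\sum_{m\geq0}c_mG_m,\qquad\sum_m\abs{c_m}\leq\Gamma.
\]
Laplace's formula states that \(G_m(\rho)=\E(\rho+\ii\sqrt{1-\rho^2}\,\xi)^m\), where \(\xi\) is a coordinate of a uniform point of \(S^{k-2}\).
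For \(\abs\rho\leq1/2\) it gives \(\abs{G_m(\rho)}\leq\E e^{-3m(1-\xi^2)/8}\).

Let \(Z\) be independent of \(\xi\) and chi-squared with \(k-1\) degrees of freedom.
Then \((1-\xi^2)Z\) is chi-squared with \(k-2\) degrees of freedom.
With \(\sigma=3m/(8(k-1))\), Jensen's inequality in \(Z\) gives
\[
    \abs{G_m(\rho)}\leq\E e^{-\sigma(1-\xi^2)Z}=(1+2\sigma)^{-(k-2)/2}\leq\left(1+\frac{3m}{4k}\right)^{-(k-2)/2}.
\]
Hence \(Q=\sum_{m<n}c_mG_m\) has the required property.
By orthogonality, \(c_m=\E[F(x,y)G_m(x\trans y)]/\E[G_m(x\trans y)^2]\) for independent uniform \(x\) and \(y\).
Thus \(Q\) is real, and the statement for averages follows from Fubini's theorem.
\end{proof}

We apply these lemmas as follows.
Suppose that a deterministic scheme has \(q\) inexact products.
Write a complete history as \((z,v)\), where \(z\in\R^q\) lists their outcomes and \(v\) lists all other outcomes.
There are at most \(e^{\Delta_0}\) choices of \(v\).
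Fixing \((z,v)\) fixes the maps used at every step.
Let \(t_j(x,y)\in[-1,1]\) be the exact inner product at the \(j\)th inexact step.
Let \(\chi(x,y)\) be one if every other step has the outcome recorded in \(v\), and zero otherwise.
The indicator of a side bit has norm at most one, so Lemma~\ref{lem:step}(b) gives
\begin{equation} \label{eq:chi}
    \fnorm\chi\leq e^{\Delta_1}.
\end{equation}

\section{Lower bounds on the number of products}
\label{sec:lower}

We first prove an inequality for all schemes, then the threshold for deterministic schemes, and finally a bound for componentwise accurate multipliers.

\subsection{A bound for arbitrary schemes}
Up to constants, the following theorem says that the quantities \(\Psi(k_j,1/u_j)\) of the products used must add up to the quantity \(\Psi(k,1/\varepsilon)\) of the product delivered.

\begin{theorem} \label{thm:general}
Let \(k\geq3\) and \(0<\varepsilon\leq1/8\).
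Suppose that a possibly randomized scheme has accuracy \(\varepsilon\), and that its inexact products have types \((k_j,u_j)\), \(j=1,\ldots,q\).
Then
\begin{equation} \label{eq:general}
    (k-2)\ln\left(1+\frac1{44k\varepsilon}\right)
    \leq\sum_{j=1}^q\Psi\left(k_j+2,\frac{1500}{u_j}\right)+2\Delta_0+2\Delta_1+5.
\end{equation}
It is enough that the scheme succeeds with probability \(2/3\) on each input when the errors are independent and have densities \(u_j^{-1}\cos^2(\pi z/(2u_j))\) on \([-u_j,u_j]\).
\end{theorem}

\begin{proof}
Let \(F(x,y)\) be the expected sign of the output under these errors.
We show that \(F\) is close to a function of moderate norm, and then use the fact that \(P_F\) changes quickly near zero.
We fix the seed until the last step.

\emph{Step 1: a formula for \(F\).}
Give the circle \([-\pi,\pi)\) its uniform probability measure.
Let \(\varphi_j\) be the \(2\pi\)-periodic function that equals \((2\pi/u_j)^{1/2}\cos(\pi z/(2u_j))\) for \(\abs z\leq u_j\) and vanishes on the rest of the circle.
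Its Fourier coefficients \(c_j(\omega)\) satisfy
\begin{equation} \label{eq:window}
    \sum_{\omega\in\Z}\abs{c_j(\omega)}^2=1,\qquad
    \sum_{\omega\in\Z}\omega^2\abs{c_j(\omega)}^2=\frac{\pi^2}{4u_j^2},\qquad
    \Bigl(\sum_{\omega\in\Z}\abs{c_j(\omega)}\Bigr)^2\leq\frac{15}{u_j}.
\end{equation}
The first two relations are Parseval's identity.
For the third, the Cauchy--Schwarz inequality with weights \(1+u_j^2\omega^2\) gives the bound \((1+\pi^2/4)(1+\pi/u_j)\).

Fix \(x\) and \(y\), and regard \(\chi\) and \(t_j\) as functions of \((z,v)\).
Then
\[
    F(x,y)=\sum_v\int\sigma\,\psi_0^2\,dz,\qquad
    \psi_0:=\chi\prod_j\varphi_j(z_j-t_j),
\]
where \(\sigma(z,v)\) is the sign of the output.
For any nonnegative periodic functions \(p_j\),
\begin{equation} \label{eq:peel}
    \sum_v\int\chi\prod_jp_j(z_j-t_j)\,dz=\prod_j\int p_j.
\end{equation}
To see this, sum or integrate out the outcomes from the last to the first, using that each step depends only on earlier outcomes.

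\emph{Step 2: removal of high frequencies.}
If \(q=0\), we take \(\tilde\psi=\psi_0\) and \(\tilde F=F\).
Otherwise, put
\[
    \lambda_j=\frac{1440}{u_j},\qquad
    w_j=\frac{\partial\Psi}{\partial\lambda}(k_j,\lambda_j)>0,\qquad
    W=\sum_j\frac{w_j}{u_j},\qquad M=120W.
\]
For \(\tau\in\R\), define
\[
    \varphi_{j,\tau}(z)=\sum_\omega c_j(\omega)e^{\ii\tau w_j\abs\omega}e^{\ii\omega z},\qquad
    \psi_\tau=\chi\prod_j\varphi_{j,\tau}(z_j-t_j).
\]
By~\eqref{eq:window}, \(\norm{\varphi_{j,\tau}}=1\) and \(\norm{\varphi_{j,\tau}-\varphi_j}\leq\pi\abs\tau w_j/(2u_j)\).
Replacing one factor at a time and using~\eqref{eq:peel}, we find that, in the \(L^2\) norm over \((z,v)\),
\[
    \norm{\psi_\tau}=1,\qquad\norm{\psi_\tau-\psi_0}\leq\tfrac\pi2W\abs\tau.
\]
Let \(J\) be the squared modulus of the unitary Fourier transform of the function that equals \((2/M)^{1/2}\cos(\pi\xi/M)\) on \([-M/2,M/2]\) and zero elsewhere.
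Then \(J\) is a probability density with second moment \((\pi/M)^2\), and its characteristic function \(\hat J\) vanishes outside \([-M,M]\).
Set
\[
    \tilde\psi=\int_{\R}J(\tau)\psi_\tau\,d\tau,\qquad
    \tilde F(x,y)=\sum_v\int\sigma\,\abs{\tilde\psi}^2\,dz.
\]
We have \(\norm{\tilde\psi}\leq1\) and \(\norm{\tilde\psi-\psi_0}\leq\pi^2W/(2M)\), and therefore
\begin{equation} \label{eq:close}
    \abs{F-\tilde F}\leq2\norm{\tilde\psi-\psi_0}\leq\frac{\pi^2}{120}<\frac1{12}.
\end{equation}

\emph{Step 3: the norm.}
Now fix \((z,v)\) and let \(x\) and \(y\) vary.
By construction,
\[
    \tilde\psi=\chi\sum_{\omega\in\Z^q}\hat J\Bigl(\sum_jw_j\abs{\omega_j}\Bigr)\prod_jc_j(\omega_j)e^{\ii\omega_j(z_j-t_j)}.
\]
Since \(\chi^2=\chi\), the function \(\abs{\tilde\psi}^2\) is \(\chi\) times a linear combination of functions \(\prod_je^{\ii\nu_jt_j}\).
The absolute values of its coefficients sum to at most \(\prod_j15/u_j\).
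Every frequency that occurs satisfies \(\sum_jw_j\abs{\nu_j}\leq2M\), that is, \(\sum_jw_j(6\abs{\nu_j}-\lambda_j)\leq0\).
By concavity,
\[
    \sum_j\Psi(k_j,6\abs{\nu_j})
    \leq\sum_j\bigl(\Psi(k_j,\lambda_j)+w_j(6\abs{\nu_j}-\lambda_j)\bigr)
    \leq\sum_j\Psi(k_j,\lambda_j).
\]
Lemma~\ref{lem:step}(a) and~\eqref{eq:chi} now give \(\fnorm{\sum_v\sigma\abs{\tilde\psi}^2}\leq\Gamma\) for every \(z\), where
\begin{equation} \label{eq:Gamma}
\begin{split}
    2\ln\Gamma&=2\Delta_0+2\Delta_1+\sum_j\Bigl(\Psi(k_j,\lambda_j)+2\ln\frac{15}{u_j}\Bigr)\\
    &\leq2\Delta_0+2\Delta_1+\sum_j\Psi\Bigl(k_j+2,\frac{1500}{u_j}\Bigr).
\end{split}
\end{equation}
The last inequality uses \(2\ln(15/u_j)\leq\Psi(2,30/u_j)\) and superadditivity.

\emph{Step 4: conclusion.}
Average \(F\) and \(\tilde F\) over the seed.
Then~\eqref{eq:close} still holds, and \(\tilde F\) is an average of real functions of norm at most \(\Gamma\).
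We have \(\abs{P_F}\leq1\), and the accuracy of the scheme gives \(P_F(2\varepsilon)\geq1/3\) and \(P_F(-2\varepsilon)\leq-1/3\).

Let \(n=\lceil1/(33\varepsilon)\rceil\), and suppose that \(\Gamma(1+3n/(4k))^{-(k-2)/2}\leq1/12\).
By Lemma~\ref{lem:poly}, some polynomial \(Q\) of degree less than \(1/(33\varepsilon)\) is within \(1/6\) of \(P_F\) on \([-1/2,1/2]\).
Thus \(\abs Q\leq7/6\) there, and Bernstein's inequality gives \(\abs{Q'}\leq2.7\deg Q\) on \([-1/4,1/4]\).
Hence
\[
    \tfrac13\leq Q(2\varepsilon)-Q(-2\varepsilon)\leq\tfrac{10.8}{33}<\tfrac13,
\]
a contradiction.
It follows that \((k-2)\ln(1+3n/(4k))<2\ln\Gamma+2\ln12\).
Together with~\eqref{eq:Gamma}, this proves~\eqref{eq:general}.
\end{proof}

\begin{corollary} \label{cor:count}
Let \(k\geq2^{11}\) and \(\varepsilon\leq k^{-2}\).
Suppose that a possibly randomized scheme of accuracy \(\varepsilon\) consists of \(q\) products and at most \((k/20)\ln(1/\varepsilon)\) side bits.
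\begin{enumerate}
\item[(a)] If all products are inexact of type \((\ell,u)\), then
\(q\geq k\ln(1/\varepsilon)/\bigl(9000\,\Psi(\ell,1/u)\bigr)\).
\item[(b)] If all products are error-free of type \((\ell,N)\), then
\(18\,q\ln\binom{\ell+N}{\ell}\geq k\ln(1/\varepsilon)\).
\end{enumerate}
\end{corollary}

\begin{proof}
The assumptions give \(1/(44k\varepsilon)\geq\varepsilon^{-1/4}\).
The left-hand side of~\eqref{eq:general}, less \(2s\ln2+5\), is therefore at least \((k/6)\ln(1/\varepsilon)\).
For (a), use \(\Psi(\ell+2,1500/u)\leq1500\,\Psi(\ell,1/u)\).
For (b), use \(N\leq\binom{\ell+N}{\ell}\) in~\eqref{eq:Delta}.
\end{proof}

\begin{remark} \label{rem:errorfree}
Part (b) involves no model of rounding errors.
Let \(\ell=k\).
For \(N\geq k\), it gives \(q\geq\ln(1/\varepsilon)/(18\ln(2eN/k))\).
With \(N=2/u_{\rm m}+1\) and \(\beta\geq1\), the denominator is \(O(\beta)\).
Thus no error-free splitting avoids the dependence on \(k\) in~\eqref{eq:beta}, whatever the input format.
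For \(N\leq k\), the bound is \(q\geq k\ln(1/\varepsilon)/(18N\ln(2ek/N))\).
\end{remark}

\subsection{A threshold for deterministic schemes}
Theorem~\ref{thm:general} leaves open whether a few products can gain a few bits when \(ku\gg1\).
The next theorem limits this gain for deterministic schemes.

\begin{theorem} \label{thm:threshold}
Consider a deterministic scheme of accuracy \(\varepsilon\) with \(q\geq1\) inexact products, of arbitrary inner dimensions and with \(u_j\geq u\) for all \(j\).
Let \(r\) be the least even integer with \(2^r\geq8q\).
If
\begin{equation} \label{eq:budget}
    \Delta_0+q\ln\frac{25r}{u}\leq\frac{ku}{1200r},\qquad\Delta_1\leq\frac k8,
\end{equation}
then \(\varepsilon\geq u/(1000r)\).
\end{theorem}

The proof finds a history shared by many orthogonal pairs and builds a function that is exponentially small on every pair inconsistent with that history.
Treating the \(q\) outcomes one at a time would multiply the total frequency of this function by \(q\).
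We lose only the factor \(r=O(\log q)\) by truncating its Fourier series in all variables jointly.

\begin{proof}
We may assume \(0<\varepsilon\leq1/8\).
Put \(L=ku/(150r)\) and \(\eta=u/(5r)\).
Since \(r\geq4\), condition~\eqref{eq:budget} gives
\begin{equation} \label{eq:L}
    e^{\Delta_0}(5/\eta)^q\leq e^{L/8},\qquad 36\leq L\leq k/600.
\end{equation}

\emph{Step 1: a frequent history.}
Let each inexact product return the nearest multiple of \(u/2\), with a fixed rule for ties.
There are then at most \(e^{\Delta_0}(6/u)^q\leq e^{L/8}\) complete histories.
Fix one, \((z,v)\), that has probability at least \(e^{-L/8}\) under \(\mu_0\).
Its output has modulus at most \(\varepsilon\).
If \(\chi(x,y)=1\) and \(\abs{t_j(x,y)-z_j}\leq u\) for all \(j\), then this history is admissible for \((x,y)\), and hence \(\abs{x\trans y}\leq2\varepsilon\).

Define
\[
    S(\theta)=\frac4u\sin\frac\theta2,\qquad f(\theta)=e^{-LS(\theta)^r},\qquad
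    F=\chi\prod_{j=1}^qf(t_j-z_j).
\]
We have \(\abs S\leq1/2\) for \(\abs\theta\leq u/4\), and \(\abs S\geq1\) for \(u\leq\abs\theta\leq\pi\).
Also, \(\abs{t_j-z_j}<\pi\).
On pairs that produce the chosen history, \(F\geq e^{-Lq2^{-r}}\geq e^{-L/8}\).
Consequently,
\begin{equation} \label{eq:spike}
    P_F(0)\geq e^{-L/4},\qquad 0\leq P_F(\rho)\leq e^{-L}\quad\text{for }\abs\rho>2\varepsilon.
\end{equation}

\emph{Step 2: Fourier truncation.}
Since \(r\) is even, \(f\) is entire and \(2\pi\)-periodic.
Every complex \(w\) satisfies
\[
    \operatorname{Re}w^r\geq-(r\abs{\operatorname{Im}w})^r.
\]
Indeed, if \(\operatorname{Re}w^r<0\), then \(w\) makes an angle of at least \(\pi/(2r)\) with the real axis, so \(\abs w\leq r\abs{\operatorname{Im}w}\).
For \(\abs{\operatorname{Im}\theta}\leq\eta\), we have \(\abs{\operatorname{Im}S(\theta)}\leq(4/u)\sinh(\eta/2)\leq1/(2r)\).
It follows that \(\abs{f(\theta)}\leq e^{L2^{-r}}\leq e^{L/(8q)}\) in this strip.
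Shifting the contour in the formula for the Fourier coefficients of \(f\) gives
\[
    F=\chi\sum_{\omega\in\Z^q}c(\omega)\prod_je^{\ii\omega_jt_j},\qquad
    \abs{c(\omega)}\leq e^{L/8-\eta\norm\omega_1}.
\]
By~\eqref{eq:L},
\[
    \sum_{\omega\in\Z^q}e^{-\eta\norm\omega_1/2}=\coth^q(\eta/4)\leq(5/\eta)^q\leq e^{L/8}.
\]
Let \(\tilde F\) be the real function obtained by keeping the terms with \(\norm\omega_1\leq k/10\).
Since \(\eta k/20=3L/2\), we have \(\abs{F-\tilde F}\leq e^{L/4-3L/2}\leq e^{-L}\).
The first bound of Lemma~\ref{lem:step}(a) and~\eqref{eq:chi} give
\[
    \fnorm{\tilde F}\leq e^{k/8+L/4+k/10}\leq e^{k/4-L}.
\]

\emph{Step 3: polynomial growth.}
Apply Lemma~\ref{lem:poly} with \(n=k\).
By~\eqref{eq:L}, \(k\geq20\), and so \((7/4)^{-(k-2)/2}\leq e^{-k/4}\).
We obtain a polynomial \(Q\) of degree less than \(k\) with \(\abs{P_F-Q}\leq2e^{-L}\) on \([-1/2,1/2]\).
Its even part is a polynomial in \(\rho^2\) of degree at most \(k/2\).
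By~\eqref{eq:spike}, this part is bounded by \(3e^{-L}\) for \(4\varepsilon^2\leq\rho^2\leq1/4\).
Chebyshev's bound on the growth of a polynomial outside an interval gives
\[
    \abs{Q(0)}\leq3e^{-L}\left(\frac{1+4\varepsilon}{1-4\varepsilon}\right)^{k/2}\leq3e^{-L+4.5\varepsilon k}.
\]
Hence \(e^{-L/4}\leq P_F(0)\leq5e^{-L+4.5\varepsilon k}\).
Since \(L\geq36\), we conclude that \(4.5\varepsilon k\geq0.7L\), which implies \(\varepsilon\geq u/(1000r)\).
\end{proof}

\subsection{Componentwise accurate multipliers}
A multiplier that satisfies
\begin{equation} \label{eq:componentwise}
    \abs{z-a\trans b}\leq u\abs a\trans\abs b
\end{equation}
can be much more accurate than a normwise one, for example on sparse splits.
For nonadaptive schemes, a bound of the form in Corollary~\ref{cor:count}(b) still holds.
We use the following extension of Forster's theorem~\cite{FKLMSS2001}.
If a real matrix \(H\) of order \(n\) has no zero entries, then every matrix with the same sign pattern has rank at least \(n\min_{i,j}\abs{H_{ij}}/\norm H_2\).

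\begin{theorem} \label{thm:componentwise}
Consider a deterministic scheme of accuracy \(\varepsilon\) with \(s\) side bits and \(q\geq1\) products of inner dimension \(\ell\), in which every outcome satisfying~\eqref{eq:componentwise} is admissible.
Assume that no split vector or side bit depends on the history, and that the nonzero entries of the split vectors have moduli in \([2^{-E},2^E]\).
Put
\[
    N=2+\left\lfloor\frac{\ln(2^{4E}\ell)}{\ln(1+u/2)}\right\rfloor,\qquad D=2N\lceil\log_4(8qN)\rceil.
\]
Then, for every odd positive integer \(M\) with \(2k\varepsilon M^2<1\),
\[
    \left(\frac k2-1\right)\ln M\leq s\ln2+q\ln\binom{2\ell+2D}{2\ell}.
\]
\end{theorem}

\begin{proof}
Take \(x=\xi/(M\sqrt k)\) and \(y=\zeta/(M\sqrt k)\) with \(\xi,\zeta\in\{0,\ldots,M-1\}^k\).
The output determines \(\xi\trans\zeta\), and hence the sign of \(H_{\xi\zeta}=\cos(2\pi\xi\trans\zeta/M)\).
Thus some function \(\sigma\) of the history, with values \(\pm1\), equals this sign on every admissible history.
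The matrix \(H\) is the real part of a Fourier matrix, so \(\norm H_2\leq M^{k/2}\).
Since \(M\) is odd, \(\abs{H_{\xi\zeta}}\geq\sin(\pi/(2M))\geq1/M\).
Every matrix with the sign pattern of \(H\) therefore has rank at least \(M^{k/2-1}\).

For each product, write \(a\trans b=w^+-w^-\), where \(w^++w^-=\abs a\trans\abs b\).
For fixed \(b\), both \(w^\pm\) are linear forms in the \(2\ell\) positive and negative parts of the entries of \(a\).
Their values lie in \(\{0\}\cup[2^{-2E},2^{2E}\ell]\).
Each such value \(w\) is within \(uw/2\) of one of the points
\[
    g_0=0,\qquad g_i=2^{-2E}(1+u/2)^{i-1}\quad(1\leq i<N).
\]
Let \(r=\lceil\log_4(8qN)\rceil\).
Round \(w\) to \(g_i\) with probability proportional to
\[
    p_i(w)=\prod_{l\neq i}(w-g_l)^{2r},
\]
a polynomial of degree at most \(D\).
If \(w\) is one of the points, it is returned exactly.
Otherwise the probabilities are proportional to \(\abs{w-g_i}^{-2r}\), so the error exceeds \(uw\) with probability at most \(N4^{-r}\leq1/(8q)\).

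Round all \(2q\) numbers \(w^\pm\) independently, and take the differences as outcomes.
This history is admissible with probability at least \(3/4\), so \(\E\sigma\) has the sign of \(H_{\xi\zeta}\).
Multiply \(\E\sigma\) by the \(2q\) positive normalizing sums \(\sum_ip_i(w^\pm)\).
For fixed \(y\) and fixed side bits of \(x\), the result is a polynomial of degree at most \(2D\) in each of \(q\) groups of \(2\ell\) variables that depend only on \(x\).
The resulting matrix has the sign pattern of \(H\) and rank at most \(2^s\binom{2\ell+2D}{2\ell}^q\).
\end{proof}

\begin{remark}
Here \(N=O((E+\log(2\ell))/u)\) for \(u\leq1\).
Thus \(D\) exceeds \(1/u\) only by the exponent range and logarithmic factors.
For large \(k\) and \(\varepsilon\leq k^{-2}\), we can take \(\ln M\) of the order of \(\ln(1/\varepsilon)\).
For \(\ell=k\) and \(s\leq k\), the bounds of Remark~\ref{rem:errorfree} then hold with \(D\) in place of \(N\) and with different constants.
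\end{remark}

\section{A matching scheme}
\label{sec:upper}

To match Corollary~\ref{cor:count}(a) for all parameters, we cannot rely on a supply of small coprime moduli.
We use instead the real embeddings of a number field, an idea from the number field codes of Lenstra~\cite{Lenstra1986} and Guruswami~\cite{Guruswami2003}.
We count only the products and make no claim about the cost of splitting or reconstruction.

Let \(\mathbb K\) be a totally real field of degree \(m\), with embeddings \(\sigma_1,\ldots,\sigma_m\), ring of integers \(\mathcal O\), and discriminant \(\delta^m\).

\begin{lemma} \label{lem:cover}
If \(r_1,\ldots,r_m>0\) and \(\prod_ir_i\geq(3\delta)^m\), then for every \(t\in\R^m\) there is an \(\alpha\in\mathcal O\) with \(\abs{\sigma_i(\alpha)-t_i}\leq r_i\) for all \(i\).
\end{lemma}

\begin{proof}
Embed \(\mathcal O\) as a lattice in \(\R^m\).
Its dual is the inverse different, so each nonzero dual vector \(\xi\) satisfies \(\prod_i\abs{\xi_i}\geq\delta^{-m}\).
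The vectors \(\eta=(r_i\xi_i)_i\) thus form a lattice whose nonzero members satisfy \(\prod_i\abs{\eta_i}\geq3^m\).
In particular, each unit cube centered at an integer point contains at most one member.
Using
\[
    \left(\frac{\sin\pi\eta_i}{\pi\eta_i}\right)^2\leq\abs{\pi\eta_i}^{-1/2}\min\{1,\abs{\pi\eta_i}^{-3/2}\}
\]
and summing over these cubes, we get
\[
    \sum_{\eta\neq0}\prod_i\left(\frac{\sin\pi\eta_i}{\pi\eta_i}\right)^2
    \leq(3\pi)^{-m/2}\Bigl(1+2\sum_{n\geq1}\bigl(\pi(n-\tfrac12)\bigr)^{-3/2}\Bigr)^m
    \leq\Bigl(\frac3{\sqrt{3\pi}}\Bigr)^m<1.
\]
Apply Poisson summation to \(\sum_{\alpha\in\mathcal O}\prod_i\max\{0,1-\abs{\sigma_i(\alpha)-t_i}/r_i\}\).
By the last estimate, the term of frequency zero exceeds the sum of the moduli of all other terms.
The sum is therefore positive.
\end{proof}

\begin{lemma} \label{lem:scheme}
Let \(1\leq\ell\leq k\), and assume that \(\kappa:=(9\delta\sqrt{\ell u})^m\leq k^{-1/2}\).
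Then there is a deterministic nonadaptive scheme of accuracy \(3\sqrt k\,\kappa\) that consists of \(m\lceil k/\ell\rceil\) inexact products of type \((\ell,u)\).
\end{lemma}

\begin{proof}
Put \(A=1/(3\sqrt{\ell u})\), so that \(\kappa A^m=(3\delta)^m\).
By Lemma~\ref{lem:cover}, for each entry \(x_l\) there is an \(\alpha_l\in\mathcal O\) with
\[
    \abs{\sigma_1(\alpha_l)-Ax_l}\leq\kappa A,\qquad\abs{\sigma_i(\alpha_l)}\leq A\quad(i\geq2).
\]
Take the first such element in a fixed enumeration, and choose \(\alpha'_l\) for \(y_l\) in the same way.
All conjugates of these elements have modulus at most \(2A\).

Divide the indices into \(\lceil k/\ell\rceil\) blocks of size at most \(\ell\).
For each block \(I\) and each \(i\), multiply the vectors \((\sigma_i(\alpha_l))_{l\in I}\) and \((\sigma_i(\alpha'_l))_{l\in I}\), both divided by \(2A\sqrt\ell\).
This gives every conjugate of \(\sum_{l\in I}\alpha_l\alpha'_l\) to within \(4A^2\ell u=4/9\).
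A nonzero algebraic integer has a conjugate of modulus at least one, so the sum is determined exactly.
The scheme outputs \(A^{-2}\sigma_1(\sum_l\alpha_l\alpha'_l)\).
This is the inner product of two vectors within \(\sqrt k\,\kappa\) of \(x\) and \(y\), so the error is at most \(2\sqrt k\,\kappa+k\kappa^2\leq3\sqrt k\,\kappa\).
\end{proof}

We can now combine the bounds.

\begin{theorem} \label{thm:main}
There are absolute constants \(c,C>0\) such that the following holds for \(k\geq2^{11}\) and \(0<u\leq1/4\).
Let \(q^*(\varepsilon)\) be the least number of steps in a deterministic scheme of accuracy \(\varepsilon\) that consists of inexact products of type \((k,u)\).
\begin{enumerate}
\item[(a)] If \(\varepsilon\leq\min\{u,k^{-2}\}\), then
\[
    c\,\frac{\ln(1/\varepsilon)}{\ln(1+1/(ku))}\leq q^*(\varepsilon)\leq C\,\frac{\ln(1/\varepsilon)}{\ln(1+1/(ku))}.
\]
The lower bound also holds for randomized schemes with up to \((k/20)\ln(1/\varepsilon)\) side bits.
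\item[(b)] If \(ku\geq1\) and \(k^{-2}\leq\varepsilon\leq cu/\ln k\), then
\[
    c\,\frac{ku}{\ln^2k}\leq q^*(\varepsilon)\leq C\,ku\ln k.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound in (a) is Corollary~\ref{cor:count}(a) with \(\ell=k\).
For the upper bound, we use a real quadratic field with an infinite totally real \(2\)-class field tower, which exists by the Golod--Shafarevich theorem; see~\cite{Martinet1978}.
The tower contains fields of every degree \(m=2,4,8,\ldots\), all with the same \(\delta\).
Put \(c_0=(9\delta)^{-4}\).
If \(\ell u\leq c_0\), then \(\kappa\leq(\ell u)^{m/4}\) in Lemma~\ref{lem:scheme}.
Since \(3\sqrt k\leq1/\varepsilon\), accuracy \(\varepsilon\) is reached once
\[
    m\geq\frac{8\ln(1/\varepsilon)}{\ln(1/(\ell u))}.
\]
The right-hand side is at least \(8\), because \(\varepsilon\leq u\), and we can choose \(m\) within a factor of two of it.

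If \(ku\leq c_0\), the choice \(\ell=k\) gives the result.
If \(u\leq c_0<ku\), the choice \(\ell=\lfloor c_0/u\rfloor\) gives \(O(ku\ln(1/\varepsilon))\) products, which we pad with zeros to length \(k\).
If \(u>c_0\), we note that a product can transmit one bit of \(x\) or \(y\), since \(u\leq1/4\).
Transmitting both vectors to sufficient accuracy again takes \(O(ku\ln(1/\varepsilon))\) products.
The last two cases give the result because \(ku\leq1/\ln(1+1/(ku))\).

The upper bound in (b) follows from (a) with accuracy \(k^{-2}\).
For the lower bound, suppose that a scheme uses \(1\leq q<cku/\ln^2k\) products.
In Theorem~\ref{thm:threshold}, both \(r\) and \(\ln(25r/u)\) are then \(O(\ln k)\), and \(\Delta_0=\Delta_1=0\).
For small enough \(c\), condition~\eqref{eq:budget} holds and gives \(\varepsilon\geq u/(1000r)>cu/\ln k\).
\end{proof}

\begin{remark}
The lower bound in (b) needs determinism.
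A common random projection to dimension \(O(\varepsilon^{-2})\) preserves \(x\trans y\) to within \(\varepsilon/2\), and keeps both norms below \(2\), with probability at least \(2/3\).
Part (a) can then be applied in that dimension.
For fixed \(u\) and \(\varepsilon\), this gives a randomized scheme whose number of products does not grow with \(k\).
\end{remark}

\section{Lower bounds in block LU}
\label{sec:lu}

Consider right-looking block LU factorization with partial pivoting of an \(n\times n\) matrix, with block size \(n_b\).
As in~\cite{CM2026}, the panel factorizations and triangular solves use working precision, and the target is
\begin{equation} \label{eq:lu}
    \abs{(PA-\hat L\hat U)_{rt}}\leq\varepsilon\norm{\hat L_{r,:}}\norm{\hat U_{:,t}}.
\end{equation}
An LU-aware strategy may distribute its products unevenly over the updates and use what it has learned in earlier ones.
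Because Theorem~\ref{thm:general} allows adaptivity, we can treat all the updates of one entry as a single scheme.

Let \(n=2k\), where \(n_b\) divides \(k\), and let pivoting ties be resolved in favor of the diagonal.
We make two assumptions on the trailing updates.
\begin{enumerate}
\item An entry is left unchanged if the corresponding row of the current \(L\) panel, or column of the current \(U\) panel, is zero.
\item With the other data fixed, the value of entry \((k+1,k+1)\) after the first \(k/n_b\) updates is the output of a scheme applied to \(\hat L_{k+1,1:k}\) and \(\hat U_{1:k,k+1}\).
This scheme has one inexact product of type \((n_b,u)\) for each call to the multiplier, at most \((n/50)\ln(1/\varepsilon)\) side bits, and no other steps.
Unused calls are filled with zero products, so that its number of products is the worst-case number of calls.
\end{enumerate}

\begin{corollary} \label{cor:lu}
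Under these assumptions, let \(n\geq2^{12}\) and \(\varepsilon\leq1/(2n^2)\), and suppose that~\eqref{eq:lu} holds for every nonsingular \(A\).
Then, for an absolute constant \(c>0\), the first \(k/n_b\) updates make at least
\[
    c\,\frac{n}{n_b}\cdot\frac{\ln(1/\varepsilon)}{\ln(1+1/(n_bu))}\geq c\,nu\ln(1/\varepsilon)
\]
calls in the worst case.
If each call covers the whole trailing matrix, then the multiplier returns at least \((c/4)\,un^3\ln(1/\varepsilon)\) numbers, for every such block size.
\end{corollary}

\begin{proof}
For \(x,y\in B^k\), consider the nonsingular matrix
\[
    A=\begin{bmatrix}I&ye_1\trans\\ e_1x\trans&2I\end{bmatrix}.
\]
No interchanges occur.
By the first assumption, the updates change only the entry \((k+1,k+1)\), and the panel factorizations and triangular solves are exact.
Thus \(\hat L_{k+1,1:k}=x\trans\) and \(\hat U_{1:k,k+1}=y\).
Let \(\hat u=\hat U_{k+1,k+1}\) and \(\varrho=\abs{2-\hat u-x\trans y}\).
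Since \(\abs{\hat u}\leq3+\varrho\), the bound~\eqref{eq:lu} gives \(\varrho\leq\sqrt2\,\varepsilon(4+\varrho)\), and hence \(\varrho\leq7\varepsilon\).

Therefore \(2-\hat u\) is the output of a scheme of accuracy \(7\varepsilon\leq k^{-2}\) with at most \((k/20)\ln(1/(7\varepsilon))\) side bits.
Corollary~\ref{cor:count}(a) with \(\ell=n_b\) gives the first bound, and \(\ln(1+v)\leq v\) gives the second.
Each of these trailing matrices has at least \(n^2/4\) entries.
\end{proof}

\begin{remark}
In the cost model of~\cite{CM2026}, accumulating the split products takes working-precision time proportional to \(n^3/n_b\) times the number of products per update.
Corollary~\ref{cor:lu} shows that, under its assumptions and for fixed \(u\), this term remains cubic however the block size and the numbers of products are selected.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For schemes that split the factors separately and rely on a normwise error bound \(u\), we have determined up to a constant factor how many products are needed when \(k\geq2^{11}\), \(u\leq1/4\), and \(\varepsilon\leq\min\{u,k^{-2}\}\).
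The answer depends on \(k\) and \(u\) only through \(ku\), the same combination that fixes the width of an Ozaki split.
When \(ku\) is large, a deterministic scheme needs nearly as many products to gain \(\log_2\log k+O(1)\) bits as to reach accuracy \(k^{-2}\).

These results describe orders of growth.
Our constants are too large to settle the best number of products for FP32 accumulation at common sizes, and the techniques listed in Remark~\ref{rem:scope} are not covered.
It remains open to find the sharp constant in~\eqref{eq:law}, and to decide whether the threshold of Theorem~\ref{thm:threshold} also holds for componentwise accurate multipliers.

\end{document}
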